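# Which Kernels Give Kernel-convoluted Networks a Size-independent Sample Complexity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel-convoluted model averages a neural network against a product kernel of bandwidth $h$. Its existing risk analysis gives essentially the same bound for all symmetric kernels, and that bound grows with the number of weights. We ask which kernels remove the dependence on network size, and at what sample size. We consider ReLU networks with spectral norms at most one, inputs in the unit ball, and any bounded, symmetric, unimodal univariate kernel $k$ with finite variance. First, with two or more hidden layers, a sample complexity independent of widths and input dimension exists if and only if $k$ has unbounded support. Second, with three or more hidden layers, $h^2$ times its logarithm tends to $C(k)=\sup_{t\ne0}\mathrm{KL}(k(\cdot-t)\|k)/t^2$, as first $h$ and then the target error tend to zero. At a given variance, the Gaussian kernel uniquely minimizes this exponent. With one hidden layer, in contrast, every such kernel gives sample complexity of order $h^{-2}$, up to logarithms, at small bandwidth and fixed small error.

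## 1 Introduction

Averaging a network over perturbed inputs is a common way to promote smoothness. Kim et al. (2021) build this operation into the function class. Their kernel-convoluted model (KCM) replaces a network $f$ by $f^K=K*f$, where $K$ is a product of univariate kernels. For spectrally normalized ReLU networks, they show that the Rademacher complexity of the new class obeys nearly the same bound as that of the original class. The kernel enters only through a first moment, and the bound grows with the square root of the number of weights.

This leaves open whether convolution reduces complexity, and whether the shape of the kernel matters. There is much room for a reduction. Without convolution, spectral norms give no size-independent bound, even for one hidden layer (Vardi, Shamir, and Srebro 2022). We therefore ask: *for which kernels does convolution alone give a bound free of widths and input dimension, and how many samples does each kernel require?*

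In the first part of the paper, we answer this question for deep networks by viewing the kernel as a noisy channel between the data and the network. To memorize labels, a network must decode which training point was sent. The capacity of the channel limits how many points any Lipschitz function can decode, and three hidden layers attain this limit. In the second part, we show that one hidden layer falls exponentially short of it.

Our contributions concern inputs in the unit ball, spectral norms at most one, and bounded, symmetric, unimodal kernels with finite variance.

- For two or more hidden layers, a size-independent bound exists exactly when the kernel has unbounded support. The uniform, Epanechnikov and truncated Gaussian kernels fail at every bandwidth (Theorem 1).
- For three or more hidden layers and $h\to0$, the complexity has a sharp threshold at $h^2\log n=C(k)$, where $n$ is the sample size (Theorem 2). The Gaussian kernel uniquely minimizes $C(k)$ at a given variance (Proposition 1).
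- For one hidden layer and small $h$, the complexity is of order $\min\{1,1/(h\sqrt n)\}$, up to logarithms, for every kernel considered (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 treat deep and shallow networks, Section 5 compares common kernels, and Section 6 concludes. All proofs are in the Supplementary material.

## 2 Related works and preliminaries

Size-independent bounds for ReLU networks rely on norms stronger than the spectral norm. Golowich, Rakhlin, and Shamir (2018) and the recent preprint arXiv:2612.08890 use Frobenius norms. Magen and Shamir (2023) need a Frobenius constraint only in the first layer. Vardi, Shamir, and Srebro (2022) show that spectral norms suffice for one hidden layer with suitable analytic activations. For a ReLU smoothed at scale $h$, their bound is exponential in $h^{-2}$. That model differs from a KCM, in which a unit with small weights is barely smoothed. Fathollah Pour and Ashtiani (2022) add Gaussian noise between layers and obtain bounds that depend on the number of weights.

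The closest results concern smoothed empirical measures. For Gaussian noise and data of diameter $D$, Goldfeld et al. (2020, Corollary 1) bound the expected $\chi^2$-divergence between the smoothed sample and the smoothed population by $e^{D^2/h^2}/n$. Together with the log-Sobolev inequality of Chen, Chewi, and Niles-Weed (2021), this gives dimension-free Wasserstein convergence. Thus, for the Gaussian kernel, the sufficiency of $e^{O(h^{-2})}$ samples is essentially known. We add the characterization of admissible kernels, the exact exponent for each kernel, and lower bounds attained by networks of fixed depth.

We borrow two ideas from information theory. The constant $C(k)$ is the capacity per unit cost of Verdú (1990), for additive noise and quadratic cost, and our hard samples are his orthogonal block codes. Truncating a likelihood ratio before taking second moments is the standard method of channel resolvability (Han and Verdú 1993).

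The usual likelihood ratio is not enough here. By Shepp (1965), an infinite product measure is equivalent to all its $\ell_2$ translates only if its marginal has finite Fisher information. Our kernels may have jumps, so we first modify the translation at a small transport cost.

## 3 Kernel-convoluted deep networks and their size-independent complexity

### 3.1 Problem setup

Let $\rho(u)=\max\{u,0\}$, and let $\|\cdot\|$ denote the Euclidean or spectral norm. We write $\mathcal F_{L,d}$ for the class of functions

$$f(x)=W_{L+1}\rho\big(W_L\cdots\rho(W_1x)\big),\qquad x\in\mathbb R^d,\quad \|W_s\|\le1,$$

with $L$ hidden layers of arbitrary finite widths. As in Kim et al. (2021), there are no biases. We write $\mathcal F_{\infty,d}$ for the class of all 1-Lipschitz functions. These classes increase with $L$. Throughout, we assume the following.

**(K)** The kernel $k$ is a bounded, even probability density, nonincreasing on $[0,\infty)$, with variance $\sigma^2<\infty$.

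Let $U$ have independent coordinates with density $k$, and let $K$ be the law of $hU$. Then $f^K(x)=\mathbb Ef(x+hU)$.

**Definition 1 (Size-independent complexity).** For independent uniform signs $\epsilon_i$, put

$$\mathcal R_{n,d}(L,h)=\sup_{\|x_i\|\le1}\mathbb E_\epsilon\sup_{f\in\mathcal F_{L,d}}\frac1n\sum_{i=1}^n\epsilon_i\big(f^K(x_i)-f^K(0)\big),\qquad \mathcal R_n(L,h)=\sup_d\mathcal R_{n,d}(L,h).$$

Let $n_L(\varepsilon,h)$ be the least $n_0$, possibly infinite, such that $\mathcal R_n(L,h)\le\varepsilon$ for all $n\ge n_0$.

We subtract the intercept $f^K(0)$ because it can be of order $h\sqrt d$. Corollary 1 shows that it is harmless for classification. For input radius $B_x$ and spectral bounds $r_s$, homogeneity replaces $h$ by $h/B_x$ and multiplies the complexity by $B_x\prod_sr_s$.

**Definition 2 (Shattering).** Depth $L$ *shatters $n$ points with margin $\gamma$* if there are $d$ and points $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$ such that, for every $\epsilon\in\{\pm1\}^n$, some $f\in\mathcal F_{L,d}$ satisfies $\epsilon_if^K(x_i)\ge\gamma+|f^K(0)|$ for all $i$.

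The margin then holds both with and without the intercept. In particular, $\mathcal R_n(L,h)\ge\gamma$.

### 3.2 Kernels that admit a size-independent bound

**Theorem 1 (Admissible kernels).** *Assume (K). Let $2\le L\le\infty$ and $h>0$.*

*(a) If $k$ has unbounded support, then $\mathcal R_n(L,h)\to0$ as $n\to\infty$.*

*(b) If $k$ has bounded support, there is $\gamma=\gamma(k,h)>0$ such that depth $L$ shatters arbitrarily many points with margin $\gamma$.*

*(c) In either case, for every $\varepsilon>0$ there is $p=p(k,h,\varepsilon)$ such that $\mathcal R_{n,d}(L,h)\le\varepsilon$ whenever $d\ge2$ and $n\ge d^p$.*

Part (a) requires no smoothness of $k$. Part (b) applies even when the kernel is much wider than the data. By part (c), every kernel removes the dependence on widths and depth, and bounded support leaves only a polynomial dependence on dimension.

### 3.3 The exact exponent

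Define

$$D(t)=\int k(y-t)\log\frac{k(y-t)}{k(y)}\,dy,\qquad C(k)=\sup_{t\ne0}\frac{D(t)}{t^2}\in(0,\infty].$$

**Theorem 2 (Sharp threshold).** *Assume (K), and let $3\le L\le\infty$.*

*(a) If $c>C(k)$, then $\sup_{n\ge e^{c/h^2}}\mathcal R_n(L,h)\to0$ as $h\to0$.*

*(b) If $0<c<C(k)$, there is $\gamma=\gamma(k,c)>0$ such that, for all sufficiently small $h$, depth $L$ shatters $\lceil e^{c/h^2}\rceil$ points with margin $\gamma$.*

*Consequently,*

$$\lim_{\varepsilon\to0}\liminf_{h\to0}h^2\log n_L(\varepsilon,h)=\lim_{\varepsilon\to0}\limsup_{h\to0}h^2\log n_L(\varepsilon,h)=C(k).$$

*For $L=2$, part (a) holds as stated, and part (b) holds for $0<c<1/(2\sigma^2)$.*

When $C(k)$ is finite, the critical bandwidth for $L\ge3$ is therefore $\sqrt{C(k)/\log n}$. On this scale, three hidden layers are as complex as the class of all Lipschitz functions.

**Proposition 1 (Optimal kernel).** *Under (K), $C(k)\ge1/(2\sigma^2)$, with equality if and only if $k$ is Gaussian.*

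For the Gaussian kernel, Theorem 2 thus gives the exact exponent already at $L=2$.

### 3.4 Generalization error bounds

Let $\phi(z)=\min\{1,\rho(1-z/\gamma)\}$ be the ramp loss, and let $R_\phi(\mathbb P,g)=\mathbb E_{\mathbb P}\phi(yg(x))$. We write $\mathbb P_n$ for the empirical distribution of $n$ independent observations from $\mathbb P$.

**Corollary 1 (Risk bounds).** *Assume (K), and let $\gamma>0$. For every distribution $\mathbb P$ with $\|x\|\le1$ and $y\in\{\pm1\}$,*

$$\mathbb E\sup_{f\in\mathcal F_{L,d}}\big[R_\phi(\mathbb P,f^K)-R_\phi(\mathbb P_n,f^K)\big]\le\frac2\gamma\Big(\mathcal R_n(L,h)+\frac{1+\gamma}{\sqrt n}\Big).$$

*If depth $L$ shatters $2n$ points with margin $\gamma$, then every learning rule using $n$ observations has expected classification error at least $1/4$ on some distribution for which a depth-$L$ KCM has zero $\phi$-risk.*

The lower bounds therefore apply to all learning rules. The thresholds also transfer to the Wasserstein distance $\mathsf W_1$.

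**Corollary 2 (Smoothed empirical measures).** *Assume (K). Let $w_n(h)=\sup\mathbb E\,\mathsf W_1(P_n*K,P*K)$, where the supremum is over all dimensions and all laws $P$ on the unit ball. For fixed $h$, $w_n(h)\to0$ if and only if $k$ has unbounded support. If $h\to0$ and $h^2\log n\to c$, then $w_n(h)\to0$ for $c>C(k)$, while $\liminf w_n(h)>0$ for $c<C(k)$.*

## 4 Kernel-convoluted networks with one hidden layer

With one hidden layer, neither the support nor the capacity of the kernel affects the rate.

**Theorem 3 (One hidden layer).** *Assume (K) and $\sigma h\le1/2$. For a universal constant $C_0$ and all $n\ge1$,*

$$\frac1{4\sqrt{2+8n\sigma^2h^2}}\le\mathcal R_n(1,h)\le\frac1{2\sqrt n}+C_0\,\frac{k(0)\log^{3/2}(2n)}{h\sqrt n}.$$

Hence, for $\varepsilon\le1/8$, the sample size $n_1(\varepsilon,h)$ is of order $(\varepsilon h)^{-2}$, up to logarithms and constants depending on $k$. For small fixed $\varepsilon$, a second hidden layer makes it at least exponential in $h^{-2}$, and makes it infinite if the support is bounded.

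## 5 Examples

The table compares common kernels for $L\ge3$. The last column expresses $C(k)$ in terms of the variance.

| Kernel | $D(t)$ | Size-independent bound | $C(k)$ |
|---|---|---|---|
| Standard Gaussian | $t^2/2$ | yes | $1/(2\sigma^2)$ |
| Standard logistic | $t\coth(t/2)-2$ | yes | $\pi^2/(18\sigma^2)$ |
| Standard Laplace | $e^{-\lvert t\rvert}+\lvert t\rvert-1$ | yes | $1/\sigma^2$ |
| Proportional to $e^{-u^4}$ | $t^4+6\sigma^2t^2$ | yes | $\infty$ |
| Uniform, Epanechnikov, truncated Gaussian | $\infty$ | no | $\infty$ |

On the exponential scale of Theorem 2, the Laplace kernel needs the square of the sample size needed by a Gaussian kernel of the same variance.

## 6 Discussion and conclusions

Under (K), convolution can replace the parameter count in a generalization bound. For deep networks, the support of the kernel decides whether it does so, and the capacity per unit cost determines the exponent of the sample size. This gives a statistical reason for the Gaussian kernel used in the experiments of Kim et al. (2021).

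The results are worst-case statements about exact convolution, and our hard instances have dimension at least the number of points. We do not address approximation error or training with Mixup. For two hidden layers and a non-Gaussian kernel of unbounded support, we locate the exponent only in $[1/(2\sigma^2),C(k)]$.

## Supplementary material

Besides symmetrization and contraction, we use the following published facts. Here $\mathcal N$ denotes a covering number, and $\lesssim$ hides a universal constant.

- **(F1)** $\mathrm{KL}(P\|Q)=\sup_\varphi\{\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi\}$, where $\varphi$ ranges over bounded continuous functions (Donsker–Varadhan; see Dupuis and Ellis 1997).
- **(F2)** If independent variables $U_j$ have densities bounded by $B$ and $\|\theta\|=1$, then $\sum_j\theta_jU_j$ has density at most $\sqrt2B$ (Rudelson and Vershynin 2015, Theorem 1.2, after Rogozin and Ball).
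- **(F3)** For a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $Z$, the Euclidean unit ball satisfies $\log\mathcal N(B_2^d,\|\cdot\|_*,\delta)\lesssim(\mathbb E\|Z\|_*/\delta)^2$ (dual Sudakov inequality; see Ledoux and Talagrand 1991).
- **(F4)** If $\mathcal T\subseteq B_2^n$ and $0<\alpha\le1$, then $\mathbb E\sup_{v\in\mathcal T}\langle\epsilon,v\rangle\lesssim\alpha\sqrt n+\int_\alpha^1\sqrt{\log\mathcal N(\mathcal T,\|\cdot\|,\delta)}\,d\delta$ (Dudley's bound; see Srebro, Sridharan, and Tewari 2010).

### A. Upper bounds in Theorems 1 and 2

It suffices to treat $L=\infty$. We replace a translation by one that leaves a small random set of coordinates in place. For measurable $a:\mathbb R\to[0,1]$, define

$$\delta_a=\mathbb E[1-a(U_1)],\qquad k_t(y)=(1-a(y))k(y)+a(y-t)k(y-t).$$

Let $r$ be a positive probability density on $\mathbb R$. For $\mathbf t\in\mathbb R^d$, let $Y_{\mathbf t}$ have independent coordinates with densities $k_{t_j}$, and put $\Lambda_{\mathbf t}(y)=\prod_jk_{t_j}(y_j)/r(y_j)$.

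**Lemma 1.** *For every $M>0$,*

$$\mathcal R_{n,d}(\infty,h)\le\sqrt{\delta_a}+\sqrt{M/n}+\sup_{\|\mathbf t\|\le1/h}\mathbb P\big(\Lambda_{\mathbf t}(Y_{\mathbf t})>M\big).$$

*Proof.* By mollification, we may restrict to $C^1$ functions with $\|\nabla f\|\le1$. Take independent pairs $(U_j,\xi_j)$ with $\xi_j\in\{0,1\}$ and $\mathbb P(\xi_j=1\mid U_j)=a(U_j)$. We may then set $Y_{\mathbf t}=U+\xi\circ\mathbf t$, where $\circ$ is the coordinatewise product.

Since $\mathbb E\|x_i-\xi\circ x_i\|^2\le\delta_a$, the difference $f^K(x_i)-f^K(0)$ is within $\sqrt{\delta_a}$ of

$$\mathbb Ef(hU+\xi\circ x_i)-\mathbb Ef(hU)=\int_0^1\mathbb E\big\langle\xi\circ x_i,\nabla f(hY_{sx_i/h})\big\rangle\,ds.$$

Fix $s$, and abbreviate $Y_i=Y_{sx_i/h}$ and $\Lambda_i=\Lambda_{sx_i/h}$. Put $V_i(y)=\mathbb E[\xi\circ x_i\mid Y_i=y]$, so that $\|V_i\|\le1$. For $Y\sim r^{\otimes d}$, the integrand equals

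$$\mathbb E\big\langle\Lambda_i(Y)V_i(Y),\nabla f(hY)\big\rangle.$$

Replacing $\Lambda_iV_i$ by $\Phi_i=\Lambda_iV_i\mathbf 1\{\Lambda_i\le M\}$ changes this by at most $\mathbb P(\Lambda_i(Y_i)>M)$. Also, $\mathbb E\|\Phi_i(Y)\|^2\le M\,\mathbb E\Lambda_i(Y)=M$. Therefore

$$\mathbb E_\epsilon\sup_f\frac1n\sum_i\epsilon_i\,\mathbb E\langle\Phi_i(Y),\nabla f(hY)\rangle\le\frac1n\,\mathbb E\Big\|\sum_i\epsilon_i\Phi_i(Y)\Big\|\le\sqrt{M/n}.$$

Integrating over $s$ proves the lemma. ∎

**Proof of Theorem 1(a) and (c).** For $A>0$, put

$$\underline k(u)=\rho\Big(\inf_v\{k(v)+A|u-v|\}-1/A\Big).$$

This function is $A$-Lipschitz, has compact support, and lies between $0$ and $k$. As $A\to\infty$, it converges to $k$ at every continuity point of $k$, hence almost everywhere. Take $a=\underline k/k$, with $0/0=0$, and fix $A$ so large that $\sqrt{\delta_a}\le\varepsilon/3$. Then $k_t=k+\underline k(\cdot-t)-\underline k$.

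Let $t_0=1/(2A^2)$. If $\underline k(u)>0$ and $|v-u|\le t_0$, then $k(v)>1/(2A)$. Thus, for $|t|\le t_0$, the function $k_t-k$ vanishes outside $\{k>1/(2A)\}$, a set of measure at most $2A$. It has integral zero and is bounded by $A|t|$. Hence

$$\int_{\{k>0\}}k_t^2/k\le1+4A^4t^2\qquad(|t|\le t_0).\tag{1}$$

Let $I$ be a compact interval containing $\operatorname{supp}\underline k+[-1/h,1/h]$. Since $k_t\le k+\underline k(\cdot-t)$,

$$\int k_t^2/r\le2\int k^2/r+\frac{2k(0)}{\inf_Ir}\qquad(|t|\le1/h).\tag{2}$$

If $\|\mathbf t\|\le1/h$, at most $J=(ht_0)^{-2}$ coordinates exceed $t_0$ in absolute value. We use (2) for those coordinates and (1) for the others.

If the support is unbounded, then $k>0$ everywhere by (K), and we take $r=k$. The right side of (2) is at most some $B=B(k,h,\varepsilon)\ge1$. It follows that

$$\mathbb E\Lambda_{\mathbf t}(Y_{\mathbf t})=\prod_j\int k_{t_j}^2/r\le e^{4A^4/h^2}B^J.$$

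If the support is bounded, take $r=(1-1/d)k+g/d$, where $g$ is the standard Gaussian density. The right side of (2) is now at most $Bd$, for another such constant $B$. Since $(1-1/d)^{-d}\le4$ for $d\ge2$, we obtain

$$\mathbb E\Lambda_{\mathbf t}(Y_{\mathbf t})\le4e^{4A^4/h^2}(Bd)^J.$$

In either case, let $M$ be $3/\varepsilon$ times the bound. Markov's inequality and Lemma 1 give $\mathcal R_{n,d}(\infty,h)\le\varepsilon$ for $n\ge9M/\varepsilon^2$. This threshold is independent of $d$ in the first case and polynomial in $d$ in the second. ∎

**Proof of Theorem 2(a).** Since $C(k)<\infty$, the support is unbounded, and we take $r=k$. Fix $C(k)<c_1<c_2<c$ and $\eta\in(0,1)$. Put

$$a(u)=(1-\eta)\min\{1,\rho(2-|u|/R)\},$$

where $R$ is so large that $\delta_a\le2\eta$ and $1/(\eta R^2)\le c_1-C(k)$.

*Step 1: the mean.* The function $\Delta(p,q)=p\log(p/q)-p+q$ is nonnegative, convex and homogeneous, hence subadditive. It also satisfies $\Delta(p,q)\le(p-q)^2/q$. Splitting $k(y)$ with weights $a(y-t)$ and $1-a(y-t)$ gives

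$$\Delta(k_t(y),k(y))\le a(y-t)\,\Delta(k(y-t),k(y))+k(y)\,\Delta(1-a(y),1-a(y-t)).$$

Since $a$ is $(1/R)$-Lipschitz and $1-a\ge\eta$, integration yields

$$\mathrm{KL}(k_t\|k)\le D(t)+\frac{t^2}{\eta R^2}\le c_1t^2.\tag{3}$$

*Step 2: large shifts.* The quantity $H_0=\mathbb E\log(k(0)/k(U_1))$ is finite, because finite variance bounds differential entropy from above. For $u,v>0$, monotonicity of $k$ gives

$$C(k)(u+v)^2\ge D(u+v)\ge\mathbb P(U_1\ge-v)\log\frac{k(0)}{k(u)}-H_0.$$

Letting $u\to\infty$ and then $v\to\infty$ shows that $\limsup_{u\to\infty}u^{-2}\log(k(0)/k(u))\le C(k)$. Since $a$ vanishes outside $[-2R,2R]$, we have everywhere

$$\eta\le k_t/k\le1+\frac{k(0)}{k(|t|+2R)}.\tag{4}$$

So there is $T$, independent of $h$ and $d$, such that $\log(k_t/k)\le c_1t^2$ everywhere whenever $|t|>T$.

*Step 3: the remaining shifts.* For $|t|\le T$, (4) confines $k_t/k$ to a fixed compact subinterval of $(0,\infty)$. On that interval, $z\log^2z\le B\Delta(z,1)$ for some constant $B$. By (3), the variance of $\log(k_t/k)$ under $k_t$ is at most $Bc_1t^2$.

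Now let $\|\mathbf t\|\le1/h$. The three steps show that $\log\Lambda_{\mathbf t}(Y_{\mathbf t})$ is at most $c_1/h^2$ plus a centered variable of variance at most $Bc_1/h^2$. Apply Chebyshev's inequality and Lemma 1 with $M=e^{c_2/h^2}$. For $n\ge e^{c/h^2}$,

$$\mathcal R_n(\infty,h)\le\sqrt{2\eta}+e^{-(c-c_2)/(2h^2)}+\frac{Bc_1h^2}{(c_2-c_1)^2}.$$

Let $h\to0$ and then $\eta\to0$. ∎

### B. Lower bounds in Theorems 1 and 2

The class $\mathcal F_{L,d}$ is symmetric and convex. To form $\sum_lp_lf_l$, stack the first matrices with factors $\sqrt{p_l}$, use block-diagonal middle matrices, and concatenate the last matrices with factors $\sqrt{p_l}$.

Our constructions need biases, which the class lacks. The next lemma obtains random biases from the noise in unused coordinates.

**Lemma 2.** *Let $g(y,z)$ be a bias-free ReLU network on $\mathbb R^d\times\mathbb R^e$ with $L$ hidden layers and matrices $[W_1\ B],W_2,\dots,W_{L+1}$. Suppose that $\|W_s\|\le r_s$ with $r_s>0$, and put $\Gamma=\prod_sr_s$. The matrix $B$ is unrestricted. For every sufficiently large $N$, there is $f\in\mathcal F_{L,d+Ne}$ with*

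$$f^K(x,0)=\frac1{2\Gamma}\,\mathbb Eg(x+hU,Z),$$

*where $Z\sim k^{\otimes e}$ is independent of $U$.*

*Proof.* By homogeneity, assume that all $r_s=1$. Put $f(y,z_1,\dots,z_N)=\frac1{2N}\sum_lg(y,z_l/h)$, which has the required convolution. Realize it by the parallel construction above, with first layer

$$(y,z_1,\dots,z_N)\mapsto\frac1{2\sqrt N}\big(W_1y+Bz_l/h\big)_{l\le N}.$$

This map has norm at most $\frac12\big(1+\|B\|/(h\sqrt N)\big)$, which is at most one for large $N$. The other layers have norm at most one. ∎

Below, we use one $N$ for all labelings and identify $x$ with $(x,0)$. We also use the function

$$G(v)=2^{-n}\sum_{\zeta\in\{\pm1\}^n}\rho(\langle\zeta,v\rangle)=\tfrac12\mathbb E_\zeta|\langle\zeta,v\rangle|,\qquad v\in\mathbb R^n.$$

Taking rows $2^{-n/2}\zeta^\top$ and output weights $2^{-n/2}$ shows that $G\in\mathcal F_{1,n}$. The function $G$ is convex, permutation invariant and even in each coordinate. It is therefore coordinatewise nondecreasing on $[0,\infty)^n$, and

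$$\tfrac12\|v\|_\infty\le G(v)\le\tfrac12\|v\|_1.\tag{5}$$

**Proof of Theorem 1(b), and of Theorem 2(b) for $L=2$.** Split $\mathbb R^{nm}$ into $n$ blocks of size $m$. Let $x_i$ equal $m^{-1/2}$ on block $i$ and zero elsewhere. The variables $S_i=\langle x_i,U\rangle$ are independent, identically distributed and symmetric. For $\tau>0$, define a network with two hidden layers by

$$g_\epsilon(y,z)=G\Big(\big(\rho(\epsilon_i\langle x_i,y\rangle-\tau z)\big)_{i\le n}\Big).$$

Lemma 2 applies with $\Gamma=1$ and gives networks $f_\epsilon$. Put $f=(f_\epsilon-f_{-\epsilon})/2$ and $b=\tau Z$. By symmetry, $f^K(0)=0$ and

$$\epsilon_if^K(x_i)=\tfrac14\mathbb E[G(v^+)-G(v^-)],$$

where

$$v^\pm=\big(\rho(\pm1+hS_1-b),\ \rho(hS_2-b),\dots,\rho(hS_n-b)\big).$$

The integrand is nonnegative. For $\eta\in(0,1]$, it is at least $\eta/2$ on the event

$$E=\Big\{\max_{i\ge2}hS_i\le b,\quad hS_1\ge b-1+\eta\Big\}.$$

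The points are thus shattered with margin $\eta\,\mathbb P(E)/8$.

Suppose that $k$ has support $[-s,s]$. Take $m=1$, $\eta=1/2$ and $\tau>h+1/s$. Then

$$\mathbb P(E)\ge\mathbb P(hs\le b\le hs+\tfrac14)\,\mathbb P(hU_1\ge hs-\tfrac14)>0.$$

This bound is independent of $n$, which proves Theorem 1(b).

For general $k$ and $0<c<1/(2\sigma^2)$, choose $\theta\in(\sigma\sqrt{2c},1)$ and put $\eta=(1-\theta)/2$. Choose $\tau$ so that $b$ has positive density on $[-2,2]$. With $n=\lceil e^{c/h^2}\rceil$ and $h$ small, we have $ne^{-\theta^2/(2\sigma^2h^2)}<1/2$. For each such $h$, the central limit theorem provides $m$ with $n\,\mathbb P(hS_1>\theta)\le1/2$. Intersecting the events $\max_{i\ge2}hS_i\le\theta$, $S_1\ge0$ and $\theta\le b\le\theta+\eta$ gives

$$\mathbb P(E)\ge\tfrac14\mathbb P(\theta\le b\le\theta+\eta)>0.$$

This bound is independent of $h$. ∎

**Proof of Theorem 2(b) for $L\ge3$.** The first hidden layer will compute a test statistic for each block, the second will threshold it, and the third will apply $G$.

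*Step 1: the test.* Choose $t>0$ with $D(t)>ct^2$. By (F1) and bounded pointwise approximation, there is a compactly supported, continuous, piecewise linear function

$$\varphi(u)=\sum_{l=1}^Q\alpha_l\rho(u-\beta_l)$$

for which $\mu=\mathbb E\varphi(U_1+t)$ and $\kappa=\log\mathbb Ee^{\varphi(U_1)}$ satisfy $\mu-\kappa>ct^2$. Fix $\theta$ and $\eta>0$ with

$$\kappa+ct^2<\theta<\theta+\eta<\mu.$$

Put $\varphi(u,b)=\sum_l\alpha_l\rho(u-\beta_lb)$ and $A=\sum_l|\alpha_l\beta_l|>0$. Then $|\varphi(u,b)-\varphi(u)|\le A|b-1|$.

*Step 2: the threshold.* The bias $b$ will be random, so the threshold must rise when $b$ is far from one. Choose $\tau$ so that $\tau U_1$ has positive density on $[-2,2]$. The function $\psi(b)=\mathbb E|b-\tau U_1|$ is convex, differentiable, and strictly convex near $1$. Therefore

$$q(b)=\psi(b)-\psi(1)-\psi'(1)(b-1)$$

is nonnegative, and $q(b)/|b-1|$ is bounded away from zero on $|b-1|\ge\eta/A$. For large enough $A'$, the function $p=\theta+\eta+A'q$ satisfies

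$$p(b)\ge\theta+A|b-1|\quad\text{for all }b,\qquad p(1)<\mu.\tag{6}$$

None of these choices depends on $h$.

Write $p(b)=A'\psi(b)+\omega+\omega'b$. For $z=(z_0,\dots,z_J)$, put $b=\tau z_0$ and

$$P_J(z)=\frac1J\sum_{l=1}^J\Big(A'|b-\tau z_l|+\frac{\omega|z_l|}{\mathbb E|U_1|}\Big)+\omega'b.$$

This is a bias-free network in $z$ with one hidden layer. By the law of large numbers conditional on $Z_0$, we have $\mathbb E|P_J(Z)-p(\tau Z_0)|\to0$ as $J\to\infty$.

*Step 3: the network.* Let $ht\le1$, $m=\lfloor(ht)^{-2}\rfloor$ and $n=\lceil e^{c/h^2}\rceil$. Let $x_i\in\mathbb R^{nm}$ equal $ht$ on block $i$ and zero elsewhere, so that $\|x_i\|\le1$. For $I\subseteq\{1,\dots,n\}$, define

$$v_i(y,z)=\rho\Big(\frac1m\sum_{j=1}^m\varphi(y_{ij}/h,b)-P_J(z)\Big),\qquad g_I(y,z)=G\big((v_i\mathbf 1\{i\in I\})_{i\le n}\big).$$

This network has three hidden layers. Its first-layer weights on $y$ have norm $\sqrt Q/h$. The second-layer weights that form the $n$ averages have norm $\|\alpha\|/\sqrt m$.

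The units of $P_J$ have no weights on $y$. We may scale up their incoming weights and scale down their outgoing weights until the whole second matrix has norm at most $2\|\alpha\|/\sqrt m$. Since $m\ge1/(2h^2t^2)$, Lemma 2 applies with

$$\Gamma=2\sqrt{2Q}\,t\,\|\alpha\|,$$

which is independent of $h$. Call the resulting network $f_I$.

*Step 4: the margin.* Put $\nu=e^{-m(\theta-\kappa)}$. Since $\theta-\kappa>ct^2$, we have $n\nu\to0$ as $h\to0$. Choose $J$ so that $\mathbb E|P_J(Z)-p(b)|\le\nu$, where now $b=\tau Z_0$.

If block $i$ contains only noise, then (6) and the inequality $\rho(w)\le e^{mw}$ give

$$\mathbb Ev_i\le\mathbb E\rho\Big(\frac1m\sum_j\varphi(U_{ij})-\theta\Big)+\nu\le2\nu.$$

If block $i$ is shifted by $x_i$, Jensen's inequality conditional on $b$ gives

$$\mathbb Ev_i\ge\gamma_0-\nu,\qquad\gamma_0=\mathbb E\rho\big(\mu-A|b-1|-p(b)\big).$$

Here $\gamma_0>0$, because $p(1)<\mu$ and $b$ has positive density near $1$.

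By (5), $\mathbb Eg_I(x+hU,Z)\ge(\gamma_0-\nu)/2$ when $x=x_i$ with $i\in I$. The same expectation lies in $[0,n\nu]$ when $x=0$, or when $x=x_i$ with $i\notin I$. Given $\epsilon$, take $I=\{i:\epsilon_i=1\}$ and $f=(f_I-f_{I^c})/2$. Then

$$\epsilon_if^K(x_i)-|f^K(0)|\ge\frac{\gamma_0-\nu-4n\nu}{8\Gamma},$$

which is at least $\gamma_0/(9\Gamma)$ for small $h$. ∎

The limit formula in Theorem 2 follows from parts (a) and (b), since shattering $n$ points with margin $\gamma$ forces $n_L(\varepsilon,h)>n$ for $\varepsilon<\gamma$.

### C. Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** For $\psi\in C_c^\infty(\mathbb R)$, apply (F1) to $t\psi$. As $t\to0$,

$$D(t)\ge t^2\big(\mathbb E\psi'(U_1)-\tfrac12\operatorname{Var}\psi(U_1)\big)+o(t^2).$$

Thus $C(k)\ge\mathbb E\psi'(U_1)-\frac12\mathbb E\psi(U_1)^2$. Smooth truncation and dominated convergence extend this to $\psi(u)=u/\sigma^2+s\chi(u)$, for $\chi\in C_c^\infty(\mathbb R)$ and $s\in\mathbb R$. We obtain

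$$C(k)\ge\frac1{2\sigma^2}+s\,\mathbb E\Big[\chi'(U_1)-\frac{U_1\chi(U_1)}{\sigma^2}\Big]-\frac{s^2}2\mathbb E\chi(U_1)^2.$$

Taking $s=0$ proves the inequality. Equality forces the coefficient of $s$ to vanish for every $\chi$. Then $k'=-uk/\sigma^2$ in the sense of distributions, so $k$ is Gaussian. Conversely, a Gaussian kernel has $D(t)=t^2/(2\sigma^2)$. ∎

**Proof of Corollary 1.** On the unit ball, $|f^K-f^K(0)|\le1$. Clipping the intercept to $[-1-\gamma,1+\gamma]$ therefore leaves the loss unchanged. The clipped intercepts add at most $(1+\gamma)/\sqrt n$ to the Rademacher complexity. Symmetrization and contraction give the upper bound.

For the lower bound, take the uniform distribution on the $2n$ shattered points and assign them independent uniform labels. Every labeling is fitted by a KCM with zero $\phi$-risk. At least half of the points are unobserved, and any rule errs on each of those with probability $1/2$. Some labeling therefore gives expected error at least $1/4$. ∎

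**Proof of Corollary 2.** Kantorovich duality and symmetrization give $w_n(h)\le2\mathcal R_n(\infty,h)$. Suppose that $2n$ points are shattered with margin $\gamma$, and let $P$ be uniform on them. Choose $\epsilon_i$ to be the sign of $(P_n-P)(\{x_i\})$. The corresponding network is 1-Lipschitz, so

$$\mathsf W_1(P_n*K,P*K)\ge\gamma\sum_i|(P_n-P)(\{x_i\})|\ge\gamma.$$

Now apply Theorems 1 and 2, using in the latter a constant strictly between $c$ and $C(k)$. ∎

### D. Proof of Theorem 3

**Upper bound.** The localization below follows an idea that Srebro, Sridharan, and Tewari (2010) use for smooth losses.

Write $f(x)=\sum_jv_j\rho(\langle w_j,x\rangle)$, where $\|v\|\le1$ and the matrix $W$ with nonzero rows $w_j$ has norm at most one. Put $H=k(0)/h$. By (F2), the symmetric variable $S_j=\langle w_j,U\rangle/\|w_j\|$ has density at most $\sqrt2k(0)$. Hence

$$\mathbb E\rho(s+hS_j)-\mathbb E\rho(hS_j)=\frac s2+Hs\,g_j(s),\qquad g_j(s)=\frac1H\int_0^1\Big(\mathbb P(hS_j>-\lambda s)-\frac12\Big)d\lambda.$$

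Each $g_j$ belongs to the class $\mathcal G$ of 1-Lipschitz functions on $[-1,1]$ that vanish at zero. The linear terms sum to $\frac12v^\top Wx$ and contribute at most $1/(2\sqrt n)$ to the complexity.

Let $X$ have rows $x_i^\top$, and let $\Pi$ be the projection onto their span. Write $\Pi w_j=\ell_j\theta_j$ with $\ell_j\ge0$ and $\|\theta_j\|=1$. On the sample, the nonlinear part of $f^K-f^K(0)$ equals

$$H\sum_jv_j\ell_j\,\langle\theta_j,x_i\rangle\,\tilde g_j(\langle\theta_j,x_i\rangle),\qquad\tilde g_j(s)=g_j(\ell_js/\|w_j\|),\tag{7}$$

and $\tilde g_j\in\mathcal G$. The spectral constraint gives

$$\sum_j\ell_j^2=\|W\Pi\|_F^2\le n,\qquad\sum_j\ell_j^2\|X\theta_j\|^2=\sum_i\|Wx_i\|^2\le n.$$

Let $R_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\|X\theta_j\|$. Then $R_j\le2\sqrt n$ and $R_j^2\le1+4\|X\theta_j\|^2$. By Cauchy–Schwarz, $\sum_j|v_j|\ell_jR_j\le\sqrt{5n}$. Thus the vector (7) lies in $H\sqrt{5n}\,\operatorname{conv}\mathcal T$, where

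$$\mathcal T=\bigcup_{\substack{R\in\{1,2,4,\dots\}\\R\le2\sqrt n}}\Big\{\big(s_ig(s_i)/R\big)_{i\le n}:\ s\in XB_2^d,\ \|s\|\le R,\ g\in\mathcal G\Big\}.$$

This set is symmetric and contained in $B_2^n$.

Consider two of its elements with the same $R$, given by $(s,g)$ and $(\bar s,\bar g)$. Since $|\bar g(\bar s_i)|\le|\bar s_i|$,

$$|s_ig(s_i)-\bar s_i\bar g(\bar s_i)|\le|s_i|\big(\|s-\bar s\|_\infty+\|g-\bar g\|_\infty\big)+|\bar s_i|\,\|s-\bar s\|_\infty.$$

Their Euclidean distance is therefore at most $2\|s-\bar s\|_\infty+\|g-\bar g\|_\infty$.

By (F3), $\log\mathcal N(XB_2^d,\|\cdot\|_\infty,\delta)\lesssim\log(2n)/\delta^2$. Requiring the centers to lie in a given subset costs only a factor of two in the radius. Piecewise linear approximation on a grid gives $\log\mathcal N(\mathcal G,\|\cdot\|_\infty,\delta)\lesssim1/\delta$. There are $O(\log(2n))$ values of $R$, so

$$\log\mathcal N(\mathcal T,\|\cdot\|,\delta)\lesssim\frac{\log(2n)}{\delta^2}\qquad(0<\delta\le1).$$

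Now (F4) with $\alpha=n^{-1/2}$ gives $\mathbb E\sup_{u\in\mathcal T}\langle\epsilon,u\rangle\lesssim\log^{3/2}(2n)$. Multiplying by $H\sqrt{5n}/n$ proves the upper bound.

**Lower bound.** Take $x_i=e_i\in\mathbb R^n$ and $p=\lfloor(2\sigma h)^{-2}\rfloor\ge1/(8\sigma^2h^2)$. Given $\epsilon$, partition the indices into $J\le n/p+2$ sets $B$, each of size at most $p$ and with a constant sign $\epsilon_B$. The function

$$f(y)=J^{-1/2}\sum_B\epsilon_BG(y_B)$$

belongs to $\mathcal F_{1,n}$, where $G$ is taken in dimension $|B|$. For $i\in B$, let $S=\sum_{l\in B}U_l$. By symmetry,

$$\epsilon_i\big(f^K(e_i)-f^K(0)\big)=\frac{\mathbb E|1+hS|-\mathbb E|hS|}{2\sqrt J}=\frac{\mathbb E\rho(1-h|S|)}{2\sqrt J}\ge\frac{1-h\sigma\sqrt p}{2\sqrt J}\ge\frac1{4\sqrt J}.$$

Since $J\le2+8n\sigma^2h^2$, the lower bound follows. ∎
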